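# ARC-FL: Randomly Corrected Reserve Training and the Minimax Rate of Federated Learning under Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small trusted reserve set at the server is a simple defense against poisoning in federated learning (FL). For smooth, strongly convex objectives, Peechara and Sahay bounded the error of retraining on the reserve after every aggregation. Their bound has an unaccelerated rate and a constant residual, and it omits the cost of an imperfect reserve. We give a faster method, **ARC-FL**, and a lower bound for all randomized algorithms with the same resources. For reserve mismatch $\varepsilon_r$, strong convexity $\mu$ and condition number $\kappa$, the mismatch contributes $\frac{\varepsilon_r^2}{\mu R}e^{-\Omega(R/\sqrt\kappa)}$ to the error after $R$ rounds. This is a factor $R$ below the bound for accelerated methods started from the reserve solution. Both bounds cover local steps, client sampling, noise, heterogeneity and poisoning together. Under explicit conditions they match up to absolute constants in the prefactors and exponents, apart from one logarithm in the exponents when client noise dominates. We also determine the optimal steady-state error, up to a constant, for all parameter values.

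## I. Introduction

Federated learning trains a shared model on data that stay with the clients. The server cannot inspect these data, so a client with perturbed data can bias every aggregate that it joins. When honest clients are heterogeneous, this bias may be indistinguishable from legitimate variation.

REVERB-FL [1] responds by taking $r$ gradient steps on a clean reserve set after each aggregation. Its main theorem states that
$$\mathbb E[\varphi(\theta^{(t+1)})-\varphi^\star]\le q\,\mathbb E[\varphi(\theta^{(t)})-\varphi^\star]+C',\qquad q=(1-\mu\gamma_g)(1-\mu\gamma_r)^r,$$
for step sizes $\gamma_g,\gamma_r\le 1/L$. The constant $C'$ collects noise, drift and poisoning. A small reserve has a bias of its own, however, and repeated retraining pulls the model toward the wrong minimizer. This raises the question of how fast, and how accurately, any method can learn from the two imperfect sources.

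We propose Accelerated Reserve training with random Corrections (**ARC-FL**). It runs an accelerated method on the reserve and asks the clients to correct the gradient at random steps. The corrections turn the bias of the reserve into zero-mean noise, which averages out.

**Summary of Contributions:**

1. **A faster guarantee:** Theorem 1 bounds the error of ARC-FL for any reserve mismatch and any poisoned fraction, without logarithmic losses.
2. **A lower bound for all algorithms:** Theorem 2 has the same five terms. It allows arbitrary randomization, local routines and messages. Corollary 1 states when the bounds match.
3. **The optimal steady state:** Corollary 2 gives the limiting error for all parameters.

Sec. II discusses earlier work. Sec. III presents the model, the method and the results, and Sec. IV compares them with existing guarantees. Secs. V and VI give limitations and conclusions. The appendices contain the proofs.

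## II. Related Works

Server-side training is an established remedy for non-IID data. Mai, La and Zhang [2] and Bian *et al.* [3] prove upper bounds for such schemes without an attacker. Trusted data also underlie defenses that score or correct client updates [4]–[6]. Among these, Liu *et al.* [6] obtain minimax statistical rates for identically distributed data.

Robust optimization can also be treated as optimization with inexact gradients. Acceleration is compatible with an error floor $O(b^2/\mu)$ under gradient bias $b$ [7]–[9]. For Byzantine clients, the optimal floor is governed by heterogeneity [10]. The closest algorithmic work is that of Gaucher, Dieuleveut and Hendrikx [8]. They use a server-side proxy loss to replace $\sqrt\kappa$ by $\sqrt{\delta/\mu}$ when the proxy's Hessian is $\delta$-close to the true one. Under the assumptions of [1], $\delta$ can be of order $L$. Our gain needs only closeness of gradients.

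Without a reserve or an attacker, Woodworth, Patel and Srebro [11] and Patel *et al.* [12] prove upper and lower bounds for heterogeneous clients. Woodworth *et al.* [13] determine the homogeneous convex minimax rate up to logarithms. Their strongly convex lower bound comes from a reduction and loses polynomial factors in front of its exponentials.

Several of our tools are borrowed. The corrected gradient is a two-level case of randomized multilevel estimation [14], and [15], [16] give recent results on oracles of different fidelities. Lemma 1 combines Nesterov's argument [17], the treatment of bias found in [7]–[9], and a step schedule in the style of Stich [18]. The lower bound builds on chains with Lipschitz links [13], Bernoulli masking [13], [19], alternation of links between clients [20], and random rotation with bounded queries [21].

To our knowledge, the resulting joint rate is new. Its lower bound needs two further ingredients. One is a strongly convex chain whose links have different scales. The other is a family of smooth masks that hide chosen links from the clients or the reserve while changing the gradient only slightly, at every point.

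## III. Methodology

We first describe the protocol and the attacker, then the method and its analysis. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Federated Learning Setup

There are $N\ge2$ clients with differentiable objectives $\varphi_n:\mathbb R^d\to\mathbb R$. The target is $\varphi=\frac1N\sum_n\varphi_n$, with minimizer $\theta^\star$ and minimum $\varphi^\star$. The server holds a reserve objective $\varphi_r$. Training starts at $0$, where $\varphi(0)-\varphi^\star\le\Delta$. Any pretraining is absorbed into this starting point.

In round $t$, a set $S_t$ of $m$ clients is drawn uniformly and independently of the past. Each selected client receives a message, makes at most $\tau$ adaptive stochastic gradient queries to its objective, and replies. The server then makes at most $r$ adaptive queries to the reserve. Here $r,\tau\ge1$, every query uses fresh noise, and messages are unrestricted. After $R$ rounds the server outputs $\hat\theta$.

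### B. Adversarial Model Poisoning

A fixed, unknown set $A$ of $\rho N$ clients is poisoned, where $0\le\rho\le1$. At the start of each round, the attacker chooses for each $n\in A$ a vector field of norm at most $\Gamma$. During that round, this field is evaluated at each of the client's query points and added to the answer. The client otherwise follows the protocol.

The attacker knows the objectives, $S_t$, and all earlier queries and answers. It does not see random bits that the algorithm has not yet used. This includes the fixed poisoned objectives of [1].

### C. Proposed Framework: ARC-FL

*(i) Accelerated steps.* A stage of $T$ steps starts with $x_0=z_0$ equal to the current model and returns $x_T$. With $g_j$ an estimate of $\nabla\varphi(y_j)$, it iterates
$$y_j=\frac{x_j+\alpha_jz_j}{1+\alpha_j},\qquad x_{j+1}=y_j-\frac{\alpha_j^2}{\mu}g_j,\qquad z_{j+1}=(1-\alpha_j)z_j+\alpha_jy_j-\frac{\alpha_j}{\mu}g_j. \tag{1}$$
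The parameters are $\alpha_j=4/\big(4\sqrt{2\kappa}+(j-\lceil T/2\rceil)_+\big)$, where $\kappa=L/\mu$.

*(ii) Anchors.* An anchor spends one round on a gradient estimate $\hat g$ at a single point. The *client anchor* averages $m\tau$ client answers. The *reserve anchor* averages $r$ reserve answers.

*(iii) Corrected stages.* A *helper* performs many steps in one round. It is either the server, with budget $k=r$, or a uniformly chosen member of $S_t$, with budget $k=\tau$.

Put $M=\lfloor R/11\rfloor$, $k'=\lceil k/2\rceil$ and $T=k'M$. Draw Bernoulli$(1/k')$ coins $\xi_0,\dots,\xi_{T-1}$ from their product law conditioned on $\sum_j\xi_j\le2M$. Run (1) with
$$g_j=h_j+k'\xi_j(\hat g_j-\bar h_j), \tag{2}$$
where $h_j$ is one helper answer at $y_j$.

In a given round, the helper continues until it has taken $k'$ steps, finishes the stage, or meets an index with $\xi_j=1$. At such an index it makes $k'$ queries at $y_j$. The first answer is $h_j$ and their mean is $\bar h_j$. The next round supplies the anchor $\hat g_j$, and the server completes the step.

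**Algorithm 1: ARC-FL.** The quantities $a_0,a_r,a_g$ are defined in (3) below and are evaluated at $(\rho\Gamma,\bar\zeta)$.

1. If $a_0=\Delta$, return $0$. Otherwise use the reserve anchor if the second entry of $a_0$ attains the minimum, and the client anchor if not.
2. Number the helpers so that their budgets satisfy $k_1\ge k_2$. Let $a_1,a_2$ be the corresponding values among $a_r$ (server) and $a_g$ (client).
3. If $a_1<\Delta$, run a corrected stage with helper 1.
4. If $a_2<a_1$, run a corrected stage with helper 2.
5. Run a stage of $M$ steps with $g_j=\hat g_j$, and return its output.

The *server-side variant* takes the server as helper 1 and omits step 4. Its clients only compute minibatch gradients.

### D. Convergence Analysis

**Assumption 1 (Smoothness).** Every $\varphi_n$ is $L$-smooth.

**Assumption 2 (Noise).** Query noise has mean zero. Its second moment is at most $\sigma_g^2$ at a client and at most $\sigma_r^2$ at the reserve.

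**Assumption 3 (Drift and mismatch).**
$$\frac1N\sum_n\sup_\theta\|\nabla\varphi_n(\theta)-\nabla\varphi(\theta)\|^2\le\zeta^2,\qquad \sup_\theta\|\nabla\varphi_r(\theta)-\nabla\varphi(\theta)\|\le\varepsilon_r .$$

**Assumption 4 (Strong convexity).** The average $\varphi$ is $\mu$-strongly convex.

**Remark.** These formalize the hypotheses of [1]. The drift condition there can also be read with the supremum outside the average. The server-side guarantee (5) and the lower bound hold under that reading too.

**Notation.** Let $\chi=\frac{N-m}{N-1}$. As functions of a bias level $b$ and the heterogeneity $\zeta$, define
$$\begin{gathered}
a_0=\min\Big\{\Delta,\ \frac1\mu\Big(\varepsilon_r^2+\frac{\sigma_r^2}{rR}\Big),\ \frac1\mu\Big(b^2+\frac{\sigma_g^2/\tau+\chi\zeta^2}{mR}\Big)\Big\},\\
a_r=\min\Big\{\Delta,\frac{\varepsilon_r^2+\sigma_r^2/r}{\mu R}\Big\},\qquad
a_g=\min\Big\{\Delta,\frac{\zeta^2+\sigma_g^2/\tau}{\mu R}\Big\}.
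\end{gathered}\tag{3}$$
For $\gamma>0$ and $Q=e^{-\gamma R/\sqrt\kappa}$, put
$$\Psi_\gamma(b,\zeta)=a_0+\Delta Q^{r+\tau}+a_rQ^{\tau}+a_gQ^{r}+\min\{a_r,a_g\}\,Q. \tag{4}$$
We also write
$$\bar\zeta^2=\zeta^2+\rho\Gamma^2,\qquad b_*^2=\begin{cases}\min\{\rho^2\Gamma^2,\ \rho\zeta^2/(1-2\rho)\},&\rho<1/2,\\ \rho^2\Gamma^2,&\rho\ge1/2.\end{cases}$$
Set $\Lambda=1$ if $\sigma_g^2/\tau\le\zeta^2$, and $\Lambda=\log(em)$ otherwise. The minimax error $\mathcal E_R$ is the infimum over algorithms of the supremum of $\mathbb E\varphi(\hat\theta)-\varphi^\star$ over dimensions, instances and attacks.

**Lemma 1 (One stage).** *Let $e_j=g_j-\nabla\varphi(y_j)$. Suppose that the conditional mean of $e_j$ given the past has norm at most $b$, and that $\mathbb E\|e_j\|^2\le\sigma^2$. Then (1) satisfies*
$$\mathbb E\varphi(x_T)-\varphi^\star\le2\big(\varphi(x_0)-\varphi^\star\big)e^{-T/(6\sqrt\kappa)}+\frac{32\sigma^2}{\mu T}+\frac{2b^2}{\mu}.$$

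*Proof.* See Appendix A. ∎

**Theorem 1 (Convergence of ARC-FL).** *Under Assumptions 1–4 and for $R\ge11$, ARC-FL satisfies*
$$\mathbb E\varphi(\hat\theta)-\varphi^\star\le C\,\Psi_c(\rho\Gamma,\bar\zeta).$$
*With the same arguments, the server-side variant satisfies*
$$\mathbb E\varphi(\hat\theta)-\varphi^\star\le C\big(a_0+\Delta e^{-crR/\sqrt\kappa}+a_re^{-cR/\sqrt\kappa}\big). \tag{5}$$

*Proof.* Appendix A applies Lemma 1 to each stage and composes the bounds. ∎

**Theorem 2 (Lower bound).** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $R\ge1$ and $N\ge2mR$,*
$$\mathcal E_R\ge c\,\Psi_{C\Lambda}(b_*,\zeta).$$
*For $N<2mR$ the same bound holds with $\chi$ replaced by $0$. The hard instances also have an $L$-smooth reserve objective.*

*Proof.* See Appendix B. ∎

**Corollary 1 (Minimax rate).** *Let $\kappa\ge\kappa_0$ and $R\ge11$, and suppose that*

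1. *$\rho(1-2\rho)\Gamma^2\le\zeta^2$;*
2. *$r\ge\tau$ or $\rho\le1/3$;*
3. *$N\ge2mR$ or $\chi\zeta^2\le mR\rho^2\Gamma^2$.*

*Then*
$$c\,\Psi_{C\Lambda}(\rho\Gamma,\zeta)\le\mathcal E_R\le C\,\Psi_c(\rho\Gamma,\zeta).$$

Condition 1 says that the attack can hide in the heterogeneity. It always holds when $\rho\ge1/2$, which includes the fraction tested in [1]. Condition 3 holds for large populations, for full participation, and for all large $R$ when $\rho\Gamma>0$.

**Corollary 2 (Steady-state error).** *For all parameter values, both $\liminf_{R\to\infty}\mathcal E_R$ and $\limsup_{R\to\infty}\mathcal E_R$ are within absolute constant factors of*
$$\min\{\Delta,\ \varepsilon_r^2/\mu,\ b_*^2/\mu\}.$$

Both corollaries are proved in Appendix C. The entry $\rho\zeta^2/(1-2\rho)$ of $b_*^2$ is the known Byzantine floor [10].

## IV. Performance Evaluation

The comparisons in this section are analytical.

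### A. Comparison with REVERB-FL

The constant $C'$ in Theorem 1 of [1] contains no mismatch term, and the appendix of [1] adds only $(1-\mu\gamma_r)^r\varepsilon_r^2$. For $\sigma_r=0$, either version gives an error that tends to zero as $r\to\infty$. Theorem 2 excludes this whenever $\Delta,\varepsilon_r,b_*>0$, so that result needs a restriction such as $\varepsilon_r=0$.

In that case (5) is at most $C\big(\Delta e^{-crR/\sqrt\kappa}+\sigma_r^2/(\mu rR)\big)$. This replaces $\kappa$ by $\sqrt\kappa$ and has no constant residual.

For $\varepsilon_r>0$ the algorithms themselves differ in performance. Take $\varphi_n=\frac\mu2(\theta-\varepsilon_r/\mu)^2$ and $\varphi_r=\frac\mu2\theta^2$, with no noise or attack. With the step sizes allowed in [1], the iterate stays in $[0,\varepsilon_r/\mu]$ and rises by at most $\varepsilon_r/L$ per round. Its error is therefore at least $\varepsilon_r^2/(8\mu)$ for all $R\le\kappa/2$ and all $r$. For $r\ge\sqrt\kappa$, (5) gives $O(\varepsilon_r^2/(\mu R))$.

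### B. Comparison with Other Baselines

Consider exact gradients, full participation, $\zeta\ge\varepsilon_r$ and $r\ge\sqrt\kappa$. Let $\Delta=\varepsilon_r^2/(2\mu)$, which is the guarantee at a stationary point of the reserve objective. The accelerated bounds of [7]–[9] decay from this starting error at rate $e^{-cR/\sqrt\kappa}$. They need order $\sqrt\kappa$ rounds to gain a constant factor.

By (5) and Theorem 2, the optimal transient term is
$$\frac{\varepsilon_r^2}{\mu R}\,e^{-\Theta(R/\sqrt\kappa)} .$$
It falls to a level $\epsilon$ after
$$\Theta\Big(1+\sqrt\kappa\,\log\Big(1+\frac{\varepsilon_r^2}{\mu\epsilon\sqrt\kappa}\Big)\Big)$$
rounds. This is $O(1+\varepsilon_r^2/(\mu\epsilon))$ however large $\kappa$ is.

Without an attacker, the Local SGD bound in [11] contains a term of order $\kappa(\zeta^2+\sigma_g^2/\tau)/(\mu R^2)$. Since $e^{-x}\le1/x$, our corresponding term $a_gQ$ is smaller by a factor of order at least $\sqrt\kappa$.

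## V. Limitations

First, outside the conditions of Corollary 1, the bounds need not match at finite $R$. When client noise dominates, a factor $\log(em)$ separates their exponents. Second, the hard instances are high-dimensional, and some have nonconvex $\varphi_n$ or $\varphi_r$. The assumptions allow this, and we do not claim optimality for the smaller class in which every objective is convex. Third, Algorithm 1 uses known bounds on the problem parameters. Fourth, the analysis assumes strong convexity of $\varphi$, and we report no experiments with neural networks.

## VI. Conclusion

Random corrections let a server take many steps on an imperfect reserve without inheriting its bias. ARC-FL uses this to improve on both reserve retraining and accelerated inexact-gradient methods. The lower bound shows that each term of its guarantee is necessary under the conditions of Corollary 1. Finite-round optimality against detectable attacks, and adaptation to an unknown attack strength, are left for future work.

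## Appendix A: Proof of Theorem 1

### A. Preliminaries

*Proof of Lemma 1.* Drop the step index and write
$$V=\varphi(x)-\varphi^\star+\tfrac\mu2\|z-\theta^\star\|^2,\qquad w=(1-\alpha)z+\alpha y,\qquad \eta=\frac{\alpha^2}{\mu}\le\frac1{2L}.$$
Smoothness and (1) give
$$\begin{aligned}
\varphi(x^+)&\le\varphi(y)-\eta\langle\nabla\varphi(y),g\rangle+\tfrac\eta4\|g\|^2,\\
\tfrac\mu2\|z^+-\theta^\star\|^2&=\tfrac\mu2\|w-\theta^\star\|^2-\alpha\langle g,w-\theta^\star\rangle+\tfrac\eta2\|g\|^2 .
\end{aligned}$$
The terms containing $\eta$ sum to $\eta(\langle e,g\rangle-\frac14\|g\|^2)\le\eta\|e\|^2$.

Since $\alpha(w-\theta^\star)=(1-\alpha)(y-x)+\alpha(y-\theta^\star)$, strong convexity yields
$$\varphi(y)-\alpha\langle\nabla\varphi(y),w-\theta^\star\rangle\le(1-\alpha)\varphi(x)+\alpha\varphi^\star-\tfrac{\alpha\mu}2\|y-\theta^\star\|^2 .$$
Also $\|w-\theta^\star\|^2\le(1-\alpha)\|z-\theta^\star\|^2+\alpha\|y-\theta^\star\|^2$. Combining these bounds,
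$$V^+\le(1-\alpha)V-\alpha\langle e,w-\theta^\star\rangle+\alpha^2\|e\|^2/\mu .$$

The point $w$ is a convex combination of $x$ and $z$, so $\|w-\theta^\star\|\le\sqrt{2V/\mu}$. The conditional mean of the middle term is therefore at most $\alpha V/2+\alpha b^2/\mu$. Hence $U_j=(\mathbb EV_j-2b^2/\mu)_+$ obeys
$$U_{j+1}\le(1-\alpha_j/2)U_j+\alpha_j^2\sigma^2/\mu .$$

Put $a=4\sqrt{2\kappa}$, $T_0=\lceil T/2\rceil$ and $n=T-T_0$. The first $T_0$ steps give $U_{T_0}\le e^{-T/a}V_0+8\sigma^2/(a\mu)$. For $0\le i<n$,
$$(a+i)^2U_{T_0+i+1}\le(a+i-1)^2U_{T_0+i}+16\sigma^2/\mu .$$
Summing gives
$$U_T\le e^{-T/a}V_0+\frac{16\sigma^2}{\mu(a+n-1)}.$$
The lemma follows from $a+n-1\ge T/2$, $a\le6\sqrt\kappa$ and $V_0\le2(\varphi(x_0)-\varphi^\star)$. ∎

### B. Anchors as inexact gradients

Given the past, each anchor has bias at most $b$ and mean squared error at most $2(b^2+v)$, for the following values of $b$ and $v$. For the reserve anchor, take $b=\varepsilon_r$ and $v=\sigma_r^2/r$.

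For the client anchor, the zero-mean query noise contributes at most $\sigma_g^2/(m\tau)$. The sampling error has mean zero and second moment at most $\chi\zeta^2/m$. The poisoning has norm at most $\beta_t\Gamma$, where $\beta_t=|S_t\cap A|/m$ satisfies $\mathbb E\beta_t=\rho$ and $\mathbb E\beta_t^2\le\rho^2+\chi\rho/m$. We may thus take
$$b=\rho\Gamma,\qquad v=(\sigma_g^2/\tau+\chi\bar\zeta^2)/m .$$
This uses the drift bound only at the query point.

Unless Algorithm 1 returns $0$, its anchor satisfies $(b^2+v/R)/\mu=a_0$.

### C. Corrected stages

**Proposition 1.** *A corrected stage respects the query budgets and uses at most $5M$ rounds. From a point with gap $\Delta'$, it reaches expected gap at most*
$$C\Big(\Delta'e^{-ckR/\sqrt\kappa}+\frac{G^2}{\mu R}+a_0\Big).$$
*Here $G^2=\varepsilon_r^2+\sigma_r^2/r$ for the server and $G^2=\bar\zeta^2+\sigma_g^2/\tau$ for a client helper.*

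*Proof.* A helper makes at most $2k'-1\le k$ queries per round. At most $M$ helper rounds end without a correction, and each correction accounts for two further rounds. The total is at most $M+2\sum_j\xi_j\le5M$.

We analyze the stage with unconditioned coins and no limit on rounds, extending the attack by zero where needed. The event $\sum_j\xi_j\le2M$ has probability at least $1/2$ by Markov's inequality. Conditioning on it therefore at most doubles the expected gap.

Condition on the history before $\xi_j$ is used, including the current helper and its poisoning field. The coin $\xi_j$ is independent of this history. The answers $h_j$ and $\bar h_j$ have the same conditional mean, because the field is fixed during the round. By (2), $g_j$ has the conditional mean of the anchor, so its bias is at most $b$.

The round in which step $j$ begins depends only on the coins, so a client helper at that step is uniformly distributed. By Assumption 3, its mean answer differs from $\nabla\varphi(y_j)$ by at most $2\bar\zeta^2$ in mean square. For the server the bound is $\varepsilon_r^2$.

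Thus $h_j$ has mean squared error at most $2k'G^2$. Given $\xi_j=1$, the average $\bar h_j$ has mean squared error at most $2G^2$. Since $\mathbb P(\xi_j=1)=1/k'$,
$$\mathbb E\|g_j-\nabla\varphi(y_j)\|^2\le Ck'(G^2+b^2+v).$$
Apply Lemma 1 with $T=k'M$ and $M\ge R/22$. ∎

### D. Composition and conclusion

If $a_0=\Delta$, the theorem is immediate. Otherwise the algorithm uses at most $11M\le R$ rounds. Let $Q=e^{-cR/\sqrt\kappa}$, and apply Proposition 1 conditionally at the start of each corrected stage.

After step 3, the expected gap is at most $C(\Delta Q^{k_1}+a_1+a_0)$. This also holds if the step is skipped, since then $a_1=\Delta$.

After step 4, it is at most
$$C\big(\Delta Q^{k_1}+a_1Q^{k_2}+\min\{a_1,a_2\}+a_0\big).$$
This also holds if the step is skipped, since then $a_1\le a_2$.

By Lemma 1, step 5 multiplies this bound by $CQ$ and adds $Ca_0$. As $k_1\ge(r+\tau)/2$, halving $c$ gives the first claim. Omitting step 4 gives (5). ∎

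## Appendix B: Proof of Theorem 2

It suffices to bound $\mathcal E_R$ below by a constant multiple of each term of (4).

### A. The statistical term

Assume $a_0>0$ and put $g^2=\mu a_0/20$. On $\mathbb R$, consider $\varphi^\pm(\theta)=\frac\mu2\theta^2\mp g\theta$, with a uniformly random sign. The initial gap is $g^2/(2\mu)\le\Delta$. An output that does not have the correct sign has at least this gap.

If $\varepsilon_r^2\ge\sigma_r^2/(rR)$, take $\varphi_r=\frac\mu2\theta^2$ without noise. This is admissible because $g\le\varepsilon_r$. Otherwise take $\varphi_r=\varphi^\pm$ with Gaussian noise of variance $\sigma_r^2$. The reserve answers then contribute at most $2rRg^2/\sigma_r^2\le1/5$ to the KL divergence between the two transcripts.

To *mark* $k$ clients means to give them the objective $\frac\mu2\theta^2\mp\frac Nkg\theta$ and to give the others $\frac\mu2\theta^2$, all without noise. The average is $\varphi^\pm$, and the squared heterogeneity is $g^2(N/k-1)$.

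Choose the clients according to the largest of the three client terms in $a_0$. Then $g^2$ is at most $3/20$ times that term.

* **The term $b_*^2$.** Mark $k=\min\{2\rho N,N\}$ clients and divide them into two groups of size at most $\rho N$. One group always answers as under $+$, and the other always as under $-$. Put the incorrect group in $A$, adding clients with zero perturbation if necessary. Its bias is $2gN/k\le2g/\rho\le\Gamma$. The squared heterogeneity is $g^2(1-2\rho)_+/(2\rho)\le\zeta^2$. No client answer depends on the sign.
* **The term $\sigma_g^2/(m\tau R)$.** Take $\varphi_n=\varphi^\pm$ with Gaussian noise of variance $\sigma_g^2$. The contribution to the KL divergence is at most $3/10$.
* **The term $\chi\zeta^2/(mR)$, when $N\ge2mR$.** Mark $\lfloor N/(2mR)\rfloor$ clients. The squared heterogeneity is at most $4mRg^2\le\zeta^2$. With probability at least $1/2$, independently of the sign, no marked client is ever sampled. Condition on this event.

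In every case the divergence is at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. The algorithm misses the sign with overall probability at least $1/8$. Hence $\mathcal E_R\ge ca_0$, for every $\kappa\ge1$.

### B. A chain with uneven links

The remaining instances use no poisoning. Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$.

Take $D>0$, $\lambda\in(0,1/4]$, numbers $s_1,\dots,s_{T-1}\in[\lambda,1/2]$, and $s_T=1$. Define
$$Y_1=D,\qquad Y_{k+1}=\frac{1-s_k}{1+2\lambda}Y_k,\qquad x_k^\star=\sqrt{\frac{s_kY_k}{2\mu}} .$$
With the convention $x_0=x_0^\star=1$, define on $\mathbb R^T$
$$\ell_k(x_{k-1},x_k)=\lambda Y_k\,\psi\!\left(\frac1\lambda\Big[(1+2\lambda)\frac{x_{k-1}}{x_{k-1}^\star}-\frac{x_k}{x_k^\star}\Big]\right),\qquad H=\sum_{k=1}^T\ell_k .$$
The function $H$ is convex and nonnegative, and $H(0)\le2D$.

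At $x^\star$, every argument of $\psi$ equals $2$. The $k$-th partial derivative of $\mu\|x\|^2+H(x)$ there is
$$\frac{s_kY_k-Y_k+(1+2\lambda)Y_{k+1}}{x_k^\star}=0,$$
where $Y_{T+1}=0$. Thus $x^\star$ minimizes $\mu\|x\|^2+H(x)$.

### C. Masking links

Fix a smooth $K:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $\omega(t)=\psi(3t)+\psi(-3t)$. It vanishes for $|t|\le1/3$ and is at least $1$ for $|t|\ge1$. Since $\omega\ge0$ and $\omega''$ is bounded, $(\omega')^2\le C\omega$.

Put
$$\delta_k=\frac\lambda{10}\sqrt{\frac{\lambda Y_k}{2\mu}},\qquad W_k=\{k\le i\le T:Y_i\ge Y_k/4\}.$$
Define the masks $\Phi_k=d_kK_k$, where
$$d_k=\ell_k(x_{k-1},x_k)-\ell_k(x_{k-1},0),\qquad K_k=K\Big(\sum_{i\in W_k}\omega(x_i/\delta_k)\Big).$$
For $\nu\in\mathbb R^T$, write $\Phi_\nu=\sum_k\nu_k\Phi_k$.

**Lemma 2 (Masks).** *At every point,*
$$\|\nabla^2H\|\le\frac{C\mu}{\lambda^2},\qquad \|\nabla^2\Phi_\nu\|\le\frac{C\mu\|\nu\|_\infty}{\lambda^2},\qquad \|\nabla\Phi_\nu\|^2\le\frac{C\mu D\|\nu\|_\infty^2}{\min\{s_k:\nu_k\ne0\}}. \tag{6}$$
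*For $0\le j<T$, let $O_j=\{x:|x_i|<\delta_T/3\text{ for all }i>j\}$. On $O_j$, the function $H+\Phi_\nu$ depends only on $x_1,\dots,x_{j+1}$. If $\nu_{j+1}=-1$, it depends there only on $x_1,\dots,x_j$.*

*Proof.* The sequence $\delta_k$ decreases, and $\delta_k\le\lambda x_k^\star/10$. The coefficients of the variables inside the $k$-th copy of $\psi$ are therefore at most $1/\delta_k$ in absolute value. With $w_k=Y_k/x_k^\star=\sqrt{2\mu Y_k/s_k}$, we obtain
$$|\partial_k\ell_k|\le w_k,\qquad |\partial_{k-1}\partial_k\ell_k|\le\frac{Cw_k}{\delta_k},\qquad \|\nabla^2\ell_k\|+\frac{w_k}{\delta_k}\le\frac{C\lambda Y_k}{\delta_k^2}\le\frac{C\mu}{\lambda^2}.$$
The mixed derivative is absent for $k=1$. Each coordinate occurs in at most two links, which proves the bound on $\nabla^2H$.

The support of $\Phi_k$ lies in the closed set
$$Z_k=\{x:\ |x_i|\le\delta_k\text{ for }i\in W_k,\ \text{ and }x_{k-1}\ge5\delta_{k-1}\text{ if }k\ge2\}.$$
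The first condition is forced by $K_k$. If it holds and the second fails, both arguments of $\psi$ in $d_k$ are less than $3/4+1/10$, so $d_k=0$.

On $Z_k$ we have $|d_k|\le w_k\delta_k$, $\|\nabla d_k\|\le Cw_k$ and $\|\nabla^2d_k\|\le C\mu/\lambda^2$. The inequality $(\omega')^2\le C\omega$ gives $\|\nabla K_k\|\le C/\delta_k$ and $\|\nabla^2K_k\|\le C/\delta_k^2$, whatever the size of $W_k$. By the product rule,
$$\|\nabla\Phi_k\|\le Cw_k,\qquad\|\nabla^2\Phi_k\|\le C\mu/\lambda^2 .$$

Now suppose that $x\in Z_i\cap Z_k$ with $i<k$. If $k-1\in W_i$, then $x_{k-1}\ge5\delta_{k-1}\ge\frac52\delta_i$, which contradicts $x\in Z_i$. Hence $k-1>\max W_i$. It follows that $\Phi_i$ and $\Phi_k$ involve disjoint coordinates and that $Y_k<Y_i/4$.

At any point, the masks that contribute therefore have orthogonal gradients and disjoint Hessian blocks. Their values $Y_k$ sum to at most $4D/3$. This proves (6).

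Finally, let $x\in O_j$. For $k\ge j+2$, all arguments of $\psi$ in $\ell_k$ and $d_k$ are below $1$, so both vanish. No $K_k$ depends on the coordinates beyond $j$, and $K_{j+1}=1$. The only remaining dependence on those coordinates is through
$$\ell_{j+1}+\nu_{j+1}\Phi_{j+1}=(1+\nu_{j+1})\,\ell_{j+1}(x_j,x_{j+1})-\nu_{j+1}\,\ell_{j+1}(x_j,0).$$
Both locality claims follow. ∎

### D. The federated instances

Let $U\in\mathbb R^{d\times T}$ have orthonormal columns $u_1,\dots,u_T$. For $B>0$, put
$$P(\theta)=\theta\,K(\|\theta\|^2/B^2),\qquad F_\nu(\theta)=\mu\|\theta\|^2+(H+\Phi_\nu)\big(U^\top P(\theta)\big).$$
The map $P$ is the identity for $\|\theta\|\le B/\sqrt2$, and $\|P\|\le B$. Its first and second derivatives have operator norms at most $C$ and $C/B$.

For $\|\nu\|_\infty\le2$, the gradients of $H+\Phi_\nu$ are uniformly bounded. We can therefore choose $B\ge4\|x^\star\|$, independently of $d$ and $U$, so that the second derivative of $P$ contributes at most $\mu$ to $\|\nabla^2F_\nu\|$.

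Set $\lambda=C_0/\sqrt\kappa$ and $\kappa_0=16C_0^2$, with $C_0$ a large absolute constant. By (6), every $F_\nu$ with $\|\nu\|_\infty\le2$ is $L$-smooth. Since $H$ is convex, the target $\varphi=F_0$ is $\mu$-strongly convex. Its minimizer is $Ux^\star$ and its initial gap is at most $2D$. We require $2D\le\Delta$.

Given positive integers $n_g,n_r$, let $T=12R(n_g+n_r)+1$. Label the links periodically, with $n_g$ *client links* followed by $n_r$ *reserve links*. For $k<T$, set
$$s_k=\max\Big\{\lambda,\frac1{2Rn_g}\Big\}\ \text{ on client links},\qquad s_k=\max\Big\{\lambda,\frac1{2Rn_r}\Big\}\ \text{ on reserve links}.$$
If $\nu$ is supported on client links, (6) gives
$$\|\nabla F_\nu-\nabla\varphi\|^2\le C\mu DRn_g\|\nu\|_\infty^2. \tag{7}$$
The same bound holds for reserve links with $n_r$ in place of $n_g$.

The clients are chosen in one of three ways.

* **(G1)** Take $n_g=\tau$ and $\varphi_n=\varphi$, without noise.
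* **(G2)** Take $n_g=2$, and form groups of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Each client has a noiseless objective $F_\nu$ with $\nu$ supported on client links. On the two client links of each period, $\nu$ equals $(-1,N_2/N_1)$ for the first group and $(N_1/N_2,-1)$ for the second. These vectors average to zero and have entries of size at most $2$. By (7), the choice is admissible if $D\le c\zeta^2/(\mu R)$.
* **(G3)** Take $n_g=\lceil\log(em)\rceil$, $\varphi_n=\varphi$ and $p=\min\{1,n_g/\tau\}$. Each query draws a fresh Bernoulli$(p)$ coin $\xi$ and returns $\nabla F_\nu$, with $\nu_k=\xi/p-1$ on client links and $\nu_k=0$ elsewhere. The answer is unbiased, with variance at most $C\mu DRn_g(1/p-1)\le C\mu DR\tau$. The choice is admissible if $D\le c\sigma_g^2/(\mu\tau R)$.

The reserve is also chosen in one of three ways.

* **(R1)** Take $n_r=r$ and $\varphi_r=\varphi$, without noise.
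* **(R2)** Take $n_r=1$ and the noiseless objective $\varphi_r=F_\nu$, with $\nu_k=-1$ on reserve links and $\nu_k=0$ elsewhere. This is admissible if $D\le c\varepsilon_r^2/(\mu R)$.
* **(R3)** Take $n_r=1$ and $\varphi_r=\varphi$. Randomize the reserve links as in (G3), with $p=1/r$. This is admissible if $D\le c\sigma_r^2/(\mu rR)$.

**Proposition 2.** *For every admissible pair of choices,*
$$\mathcal E_R\ge cD\exp\big(-C(n_g+n_r)R/\sqrt\kappa\big).$$

*Proof.* By adding dummy queries, assume that every party uses its full budget. Draw $U$ uniformly at random.

Assign each party a *level*, initially $0$. A query at level $j<T$ raises the level to $j+1$, unless its answer uses $\nu_{j+1}=-1$. Selected clients start a round at the server's level. When they reply, the server takes the largest of their levels. The levels depend only on the client samples and oracle coins, and not on $U$.

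A client that crosses $X$ client links in a round advances by at most $(n_g+n_r)(1+X/n_g)$. In (G1), $X\le n_g$. In (G2), $X\le1$, since every second client link blocks it. In (G3), $X$ is at most a Binomial$(\tau,p)$ variable. Jensen's inequality then bounds the expected maximum over the $m$ clients by
$$\log\big(m(1+p(e-1))^\tau\big)\le\log m+(e-1)\tau p\le3n_g .$$
The client phase thus raises the server's level by at most $4(n_g+n_r)$ in expectation.

In each of (R1)–(R3), the server crosses at most $n_r$ reserve links per round in expectation. Its own phase therefore adds at most $2(n_g+n_r)$ in expectation. The final level has mean less than $T/2$, so it is below $T$ with probability at least $1/2$.

Now consider an ideal run. If a query leaves its party at level $j'$, answer it using $F_\nu$ with the columns $u_i$, $i>j'$, replaced by zero. Fix all randomness except $U$. By induction, any point $\theta$ produced at level $j$ is a function of $u_1,\dots,u_j$.

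Given these columns, each $u_i$ with $i>j$ is uniform on the unit sphere of their orthogonal complement. Hence
$$\mathbb P\big(|\langle u_i,P(\theta)\rangle|\ge\delta_T/3\big)\le\frac{9B^2}{(d-T)\delta_T^2}.$$
There are $(m\tau+r)R+1$ such points, counting the output. For large $d$, a union bound shows that with probability at least $3/4$ none of these events occurs. In that case every query at level $j<T$ has $U^\top P(\theta)$ in the open set $O_j$. By Lemma 2 and induction, the real and ideal runs coincide.

With probability at least $1/4$, therefore, the real output satisfies
$$|\langle u_T,P(\hat\theta)\rangle|<\delta_T/3\le x_T^\star/2 .$$
Either $P(\hat\theta)=\hat\theta$, or $\|\hat\theta\|\ge B/\sqrt2\ge2\|x^\star\|$. In both cases $\|\hat\theta-Ux^\star\|\ge x_T^\star/2$, so the gap is at least $Y_T/16$. Some fixed $U$ thus gives expected gap at least $Y_T/64$.

Finally, $\sum_{k<T}s_k\le12+\lambda(T-1)$. Using $1-s\ge e^{-2s}$ on $[0,1/2]$,
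$$Y_T\ge D\exp\big(-24-4\lambda(T-1)\big).$$
Substituting $T$ and $\lambda$ proves the proposition. ∎

### E. Composition and conclusion

Let (G) denote (G2) if $\zeta^2\ge\sigma_g^2/\tau$, and (G3) otherwise. Let (R) denote (R2) if $\varepsilon_r^2\ge\sigma_r^2/r$, and (R3) otherwise. Apply Proposition 2 with the following choices, omitting any row with $D=0$.

| Clients | Reserve | $D$ | Upper bound on $n_g+n_r$ |
|---|---|---|---|
| (G1) | (R1) | $c\Delta$ | $r+\tau$ |
| (G1) | (R) | $ca_r$ | $2\tau$ |
| (G) | (R1) | $ca_g$ | $3\Lambda r$ |
| (G) | (R) | $c\min\{a_r,a_g\}$ | $3\Lambda$ |

The rows give the last four terms of (4) with $\gamma=C\Lambda$. Together with the statistical term, they prove Theorem 2. ∎

## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* Condition 1 gives $b_*=\rho\Gamma$. If $N<2mR$, condition 3 shows that dropping $\chi$ changes $a_0$ by a factor of at most $2$. The lower bound follows from Theorem 2.

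For the upper bound we must replace $\bar\zeta$ by $\zeta$ in Theorem 1. If $\rho\le1/3$, then $\bar\zeta^2\le4\zeta^2$ and this is immediate.

Otherwise $r\ge\tau$, and condition 1 gives $\bar\zeta^2\le2\zeta^2+2\rho^2\Gamma^2$. Write $\bar a_0,\bar a_g$ for the values at $\bar\zeta$. Then $\bar a_0\le3a_0$ and $\bar a_gQ^r\le\Delta Q^{(r+\tau)/2}$. Moreover,
$$\min\{a_r,\bar a_g\}\le2\min\{a_r,a_g\}+2\min\{a_r,\rho^2\Gamma^2/\mu\}\le2\min\{a_r,a_g\}+2a_0 .$$
Halving the constant in the exponent completes the proof. ∎

*Proof of Corollary 2.* The lower bound is the statistical term of Appendix B, which holds for every $\kappa$. Theorem 1 gives the limiting upper bound $C\min\{\Delta,\varepsilon_r^2/\mu,\rho^2\Gamma^2/\mu\}$. It remains to attain $C\rho\zeta^2/(\mu(1-2\rho))$ when $\rho<1/2$.

Query the same point $y$ for $n_0$ rounds. Let each client's report be the mean of its answers, or one reserve answer at $y$ if it was never sampled. As $n_0\to\infty$, each honest report converges in mean square to $\nabla\varphi_n(y)$, uniformly in $y$.

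Return the mean of the subset of $(1-\rho)N$ reports with the smallest empirical variance. This is a subset-selection rule of the kind used in [22].

If a finite family of vectors has variance $s^2$, Cauchy–Schwarz shows that a subfamily of relative size $\pi$ has mean within $s\sqrt{(1-\pi)/\pi}$ of the full mean. The selected set and the honest set share at least $(1-2\rho)N$ reports. Their means therefore differ by at most $2s\sqrt{\rho/(1-2\rho)}$, where $s^2$ is the variance of the honest reports. This variance satisfies $\mathbb Es^2\le4\zeta^2+o(1)$.

By the same inequality, the mean of the exact honest gradients is within $\zeta\sqrt{\rho/(1-\rho)}$ of $\nabla\varphi(y)$. The returned vector thus has conditional mean squared error at most $C\rho\zeta^2/(1-2\rho)+o(1)$. Apply Lemma 1 with $T=\lfloor R/n_0\rfloor$, let $R\to\infty$, and then let $n_0\to\infty$. ∎
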